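# Linear-Size Chase: Optimal Constant and Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calautti, Gottlob and Pieris showed that if the semi-oblivious chase of a database $D$ w.r.t. a set $\Sigma$ of guarded tuple-generating dependencies (TGDs) is finite, then it has at most $|D|\cdot f(\Sigma)$ atoms. We ask whether the least constant that can replace $f(\Sigma)$ is computable. For predicates of arity at most two, it can be approximated to any precision. From arity three on it cannot, even for non-recursive TGDs without existential variables. The infimum of the approximation ratios that algorithms achieve, with no limit on their running time, is exactly $3$ for arity three and exactly $4$ for arity four. For every arity $r\ge3$, it lies between $\binom{r}{\lfloor r/2\rfloor}/(\lceil r/2\rceil+1)$ and $\binom{r}{\lfloor (r-1)/2\rfloor}$. The upper bound comes from a linear program. The lower bound is a reduction from the undecidability theorem of Bowen, Chapman and Vidick for tailored non-local games.

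## 1 Introduction

Queries are often posed over a database together with an ontology that describes the application domain. When the ontology is a set of *tuple-generating dependencies* (TGDs), a common way of answering them is materialization: the *chase procedure* adds to the database everything that the rules imply, and queries are evaluated over the result. This is possible only if the chase terminates, and affordable only if its result is not much larger than its input.

*Guarded* TGDs behave well on both counts. Calautti, Gottlob and Pieris [5] proved that it is decidable whether the semi-oblivious chase of a given database $D$ w.r.t. a guarded set $\Sigma$ is finite. If it is, it has at most $|D|\cdot f(\Sigma)$ atoms. Their function $f$ is triple-exponential in the arity, and they exhibit TGDs for which such growth occurs. However, $f$ depends only on syntactic parameters of $\Sigma$, and says little about the storage that a particular ontology needs per database fact.

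Work on size bounds has mostly concentrated on the exponent. This includes the polynomial bound for the uniformly terminating chase [12], the bounds for joins [1] and for Datalog [7], and the characterization of linear-size relational algebra by semijoins [11]. For guarded TGDs the exponent is one, and only the leading constant is left to determine. We study two questions about it:

1. Given a guarded set $\Sigma$, can we compute the least constant that may replace $f(\Sigma)$?
2. If not, how well can we approximate it?

To our knowledge, neither question has been considered, and the only approximation available is $f(\Sigma)$ itself. Two earlier results are close in spirit. The guarded fragment becomes undecidable with percentage quantifiers [2]. As observed there, counting can enforce functionality, which guarded logic does not tolerate [8]. That result uses negation and exact counting constraints, whereas we have positive rules, a single ratio, and a constant-factor gap. Further, Bowen, Chapman, Lubotzky and Vidick [3, 4], building on $\mathrm{MIP}^*=\mathrm{RE}$ [10], showed that the best value of a local test over finite permutation structures cannot be approximated. Their theorem on games [4] is the source of undecidability in our reduction.

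**Summary of Contributions.** We call the least constant the *expansion rate* $\rho(\Sigma)$. An algorithm has *ratio* $c$ if it returns a rational $q$ with $q\le\rho(\Sigma)\le cq$. Let $\theta_r$ be the infimum of the ratios of all algorithms, however slow, for guarded TGDs of arity at most $r$.

> **Main Theorem.** We have $\theta_1=\theta_2=1$, $\theta_3=3$ and $\theta_4=4$. For every $r\ge 3$,
> $$\max\left\{r,\ \frac{1}{\lceil r/2\rceil+1}\binom{r}{\lfloor r/2\rfloor}\right\}\ \le\ \theta_r\ \le\ \binom{r}{\lfloor (r-1)/2\rfloor}.$$
> The lower bounds hold already for non-recursive TGDs without existential variables.

Thus, the ratio that can be guaranteed depends on the arity alone, and grows as $2^{r-\Theta(\log r)}$. For $r\ge5$ we do not determine it exactly: our bounds are within a factor $\lceil r/2\rceil+1$ of each other.

For the upper bound, we cut a database into pieces of bounded size and optimize over the ways of gluing pieces in pairs. For the lower bound, we encode strategies of a game as databases, and show that a high expansion rate can be reached only by such encodings. The longer proofs are in the appendix.

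## 2 Preliminaries

We follow the conventions of [5], and write $[n]$ for $\{1,\dots,n\}$.

**Relational Databases.** Predicates have positive arity. A *fact* is an atom whose arguments are constants, and a *database* is a finite set of facts. We write $\mathsf{dom}(\alpha)$ for the set of constants of a fact $\alpha$. For a database $I$ and a set $s$ of constants, $I|_s$ consists of the facts of $I$ whose constants all lie in $s$. We abbreviate $I|_{\mathsf{dom}(\alpha)}$ to $I|_\alpha$.

**Tuple-Generating Dependencies.** A TGD is a constant-free sentence $\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, whose *body* $\phi$ and *head* $\psi$ are non-empty conjunctions of atoms. The variables $\bar x$ form its *frontier*. It is *guarded* if some body atom, its *guard*, contains all the body variables. It is *linear* if the body is a single atom, and *full* if $\bar z$ is empty. A set of TGDs is *non-recursive* if the graph that leads from body predicates to head predicates is acyclic. The class $\mathsf G_r$ consists of the finite sets of guarded TGDs of arity at most $r$.

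**The Semi-Oblivious Chase.** A *trigger* is a TGD $\sigma$ together with a homomorphism $h$ from its body to an instance. It produces the image of the head, where an existential variable $z$ becomes a null determined by $\sigma$, $z$ and the values of $h$ on the frontier. The instance $\mathsf{chase}(D,\Sigma)$ is the least one that contains $D$ and is closed under triggers. It is the result of every fair derivation that applies only triggers producing something new. We omit $\Sigma$ when it is clear, and call $D$ *terminating* if $\mathsf{chase}(D)$ is finite.

A constant $a$ has *depth* $0$ and *support* $\{a\}$. The depth of a null is one more than the largest depth of its frontier values (one if there are none), and its support is the union of their supports. The support of an atom is the union of the supports of its terms.

We use two results of [5, Section 8] on guarded sets $\Sigma$. First, it is decidable whether a database is terminating. Second, the depth of the terms in a finite chase has a bound computable from $\Sigma$. Hence, for $\Sigma\in\mathsf G_r$, we can compute a number $B_\Sigma$ such that, in any finite chase, at most $B_\Sigma$ atoms over the schema of $\Sigma$ have their support inside a given set of $r$ constants.

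**Antichains.** Let $\mathsf{up}(r)=\binom{r}{\lfloor(r-1)/2\rfloor}$. By Sperner's theorem [15], an antichain of subsets of $[r]$ has at most $\binom r{\lfloor r/2\rfloor}$ members. By Purdy's theorem [14], it has at most $\mathsf{up}(r)$ members if no two of them are complementary.

## 3 The Expansion Rate

**Definition 3.1.** The *expansion rate* of a guarded set $\Sigma$ is
$$\rho(\Sigma)=\sup\left\{\frac{|\mathsf{chase}(D,\Sigma)|}{|D|}\ :\ D\text{ is non-empty and terminating}\right\}.$$

A fact whose predicate does not occur in $\Sigma$ adds one to the numerator and one to the denominator. Hence $\rho(\Sigma)\ge1$, and apart from this we may ignore such facts. By [5], $\rho(\Sigma)$ is finite. If no TGD has an empty frontier, disjoint copies of a database have disjoint chases. In that case the supremum is also approached by arbitrarily large databases.

For linear $\Sigma$, the chase of $D$ is the union of the chases of its facts. Thus $\rho(\Sigma)$ is an integer that is attained on a single fact, and it is computable. For guarded TGDs single facts do not suffice.

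**Example 3.2.** Let $\Sigma$ consist of $A(x),B(x)\to C_1(x),C_2(x),C_3(x)$. No single fact triggers this TGD, while $\{A(a),B(a)\}$ has a chase of five atoms. We have $\rho(\Sigma)=5/2$.

We are interested in the following problem, for a fixed arity $r$ and ratio $c\ge1$.

> PROBLEM: $\mathsf{Rate}(r,c)$
> INPUT: A set $\Sigma\in\mathsf G_r$.
> OUTPUT: A rational $q$ such that $q\le\rho(\Sigma)\le c\cdot q$.

**Our Goal.** We want to locate $\theta_r$, the infimum of those $c$ for which some algorithm solves $\mathsf{Rate}(r,c)$. The Main Theorem is the combination of Theorems 5.4 and 6.1 below, since $\mathsf{up}(r)$ equals $1,1,3,4$ for $r=1,2,3,4$.

## 4 Locality and Cloning

Fix $\Sigma\in\mathsf G_r$. Given $D$, we list the atoms of $\mathsf{chase}(D)$ in the order in which some fair derivation produces them. The first lemma is a version of the standard locality of the guarded chase [6].

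**Lemma 4.1.** *Every $\beta\in\mathsf{chase}(D)$ has a* root *$\alpha\in D$ such that the support of $\beta$ lies in $\mathsf{dom}(\alpha)$. If $\beta\notin D$, then $\beta$ belongs to the chase of the facts of $\mathsf{chase}(D)$ that precede $\beta$ and have their constants in $\mathsf{dom}(\alpha)$.*

*Proof.* A fact of $D$ is its own root. Any other atom inherits the root of the guard of the trigger that first produces it. The claim on supports follows by induction.

A null is introduced by exactly one step, since a later trigger that generates it produces nothing new. Every later atom that mentions the null inherits it from its guard. Hence all atoms that mention a given null have the same root.

Now consider the body atoms of the trigger that produces $\beta$. Their terms occur in the guard. Those without nulls are therefore earlier facts over $\mathsf{dom}(\alpha)$. Those with a null have root $\alpha$, and the induction hypothesis applies to them. ∎

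Call a database $I$ *closed* if it is terminating and every fact of $\mathsf{chase}(I)$ is already in $I$. The facts of a finite chase form a closed database, and closedness is decidable.

**Lemma 4.2.** *A database $I$ is closed iff $I|_\alpha$ is closed for every $\alpha\in I$.*

*Proof.* Every restriction $I|_s$ of a closed database is closed. Conversely, suppose that each $I|_\alpha$ is closed. By Lemma 4.1, the first fact of $\mathsf{chase}(I)$ outside $I$ would belong to some $\mathsf{chase}(I|_\alpha)$, so there is no such fact. By the same lemma, $\mathsf{chase}(I)$ is the union of the finite instances $\mathsf{chase}(I|_\alpha)$. ∎

The next lemma allows us to leave some facts out of the count. Given a family $\mathcal T$ of non-empty sets of constants, call an atom *rich* if its support contains a member of $\mathcal T$.

**Lemma 4.3.** *If a terminating database $D$ has $u>0$ rich facts, and $\mathsf{chase}(D)$ has $v$ rich atoms, then $\rho(\Sigma)\ge v/u$.*

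*Proof.* Let $\mathcal P$ be the family of sets of constants of $D$ that contain no member of $\mathcal T$. For each map $g:\mathcal P\to[N]$, take the copy of $D$ in which a constant $a$ is renamed to the pair consisting of $a$ and the restriction of $g$ to $\{P\in\mathcal P: a\notin P\}$. Let $D_N$ be the union of these copies.

Erasing second components maps $D_N$ onto $D$, and extends to a depth-preserving map from $\mathsf{chase}(D_N)$ to $\mathsf{chase}(D)$. Hence $D_N$ is terminating.

The copy of an atom with support $s$ depends on $g(P)$ exactly when $s\not\subseteq P$. So a rich atom has $N^{|\mathcal P|}$ distinct copies, and any other atom has at most $N^{|\mathcal P|-1}$. Thus $\rho(\Sigma)\ge v/(u+|D|/N)$ for every $N$. ∎

## 5 Approximating the Expansion Rate

Fix $\Sigma\in\mathsf G_r$ and an integer $L\ge1$. We cut a database into pieces with at most $L$ facts each. All facts in this section are over the schema of $\Sigma$.

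**Definition 5.1.** A *star* consists of:

- a non-empty set $t$ of constants, its *centre*;
- a set $D_t$ of between $1$ and $L$ facts that mention all of $t$; the sets $\mathsf{dom}(\alpha)$ with $\alpha\in D_t$ are its *cells*;
- a linearly ordered closed database $C_t\supseteq D_t$, each fact of which has its constants inside a cell.

We require that every fact of $C_t\setminus D_t$ that mentions all of $t$ belongs to the chase of its predecessors in $C_t$. The *cost* of the star is $|D_t|$. Its *gain* is the number of atoms of $\mathsf{chase}(C_t)$ whose support contains $t$.

A *port* is a cell $s$ with exactly $r$ constants. Its *shape* $\pi$ is the isomorphism type of the ordered database $C_t|_s$, in which we mark the set $t$ and the facts $\alpha\in D_t$ with $\mathsf{dom}(\alpha)=s$. The cost of $\pi$ is the number of marked facts. Its gain is the number of atoms of $\mathsf{chase}(C_t|_s)$ with support $s$. The *opposite* shape $\bar\pi$ is obtained by marking $s\setminus t$ instead of $t$. Two stars with opposite ports can share the facts of that port.

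**The Linear Program.** There are finitely many isomorphism types $\tau$ of stars, and we can list them. Let $n_{\tau\pi}$ be the number of ports of shape $\pi$ in $\tau$. We use non-negative variables $x_\tau$, which count stars, and $y_\pi$, which count shared ports. We put $y_\pi=0$ if $\bar\pi$ is not the shape of a port. Let
$$\mathsf{cost}(x,y)=\sum_\tau x_\tau\,\mathsf{cost}(\tau)-\frac12\sum_\pi y_\pi\,\mathsf{cost}(\pi),$$
and define $\mathsf{gain}(x,y)$ in the same way. The program maximizes $\mathsf{gain}(x,y)$ subject to
$$\mathsf{cost}(x,y)\le1,\qquad y_\pi=y_{\bar\pi},\qquad y_\pi\le\sum_\tau n_{\tau\pi}x_\tau .$$
The last constraint gives $\mathsf{cost}(x,y)\ge\frac12\sum_\tau x_\tau$. So the feasible region is bounded, and the optimum is a computable rational $\mathsf{opt}_L$.

**Lemma 5.2.** *If $D$ is terminating and $|D|>L$, then*
$$|\mathsf{chase}(D)|\le\big(\mathsf{up}(r)\cdot\mathsf{opt}_L+2^rB_\Sigma/L\big)\cdot|D|.$$

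*Proof.* Call a set of constants *light* if the number of facts of $D$ that mention all of it is between $1$ and $L$. The empty set is not light. At most $2^r|D|/L$ sets are contained in more than $L$ facts. So at most $2^rB_\Sigma|D|/L$ atoms of the chase have a support that is not light.

Each minimal light set $t$ is the centre of a star. Take for $D_t$ the facts of $D$ that mention all of $t$. Take for $C_t$ the facts of $\mathsf{chase}(D)$ whose constants lie in a cell, in the order of the derivation. By Lemmas 4.1 and 4.2 this is a star, and its gain counts exactly the atoms of $\mathsf{chase}(D)$ whose support contains $t$.

Let $x_\tau$ count these stars by type. Let $y_\pi$ count, by shape, their ports $s$ for which $s\setminus t$ is also a minimal light set. Then $(x,y)$ satisfies all constraints except possibly the bound on the cost. Hence $\mathsf{gain}(x,y)\le\mathsf{opt}_L\cdot\mathsf{cost}(x,y)$.

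A fact $\alpha$ contributes to $\mathsf{cost}(x,y)$ the number of minimal light subsets of $\mathsf{dom}(\alpha)$, where complementary pairs count once if $|\mathsf{dom}(\alpha)|=r$. These subsets form an antichain. The contribution is thus at most $\mathsf{up}(r)$, by Purdy's theorem if $|\mathsf{dom}(\alpha)|=r$ and by Sperner's theorem otherwise.

In the same way, an atom contributes to $\mathsf{gain}(x,y)$ the number of minimal light subsets of its support, with some complementary pairs counted once. This is at least one if the support is light. The claim follows. ∎

The main technical step is the converse: every solution of the program is approached by actual databases.

**Proposition 5.3.** $\mathsf{opt}_L\le\rho(\Sigma)$.

Two things can go wrong when stars are glued along a graph with cycles. Derivations may become circular, and different centres may collapse into one. Appendix A prevents the former with time stamps, and the latter by passing to a cover of the graph.

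**Theorem 5.4.** *For all $r\ge1$ and $\varepsilon>0$, some algorithm solves $\mathsf{Rate}(r,\mathsf{up}(r)+\varepsilon)$.*

*Proof.* We may assume that $\varepsilon$ is rational. Choose $L\ge2^rB_\Sigma/\varepsilon$. Return the maximum $q$ of $1$, $\mathsf{opt}_L$, and the ratios $|\mathsf{chase}(D)|/|D|$ of the terminating databases with at most $L$ facts. Proposition 5.3 gives $q\le\rho(\Sigma)$. Lemma 5.2 gives $\rho(\Sigma)\le\mathsf{up}(r)\,q+\varepsilon\le(\mathsf{up}(r)+\varepsilon)\,q$. ∎

## 6 Limits of Approximation

Let $\mathsf{low}(r)$ be the left-hand side of the inequality in the Main Theorem.

**Theorem 6.1.** *For $r\ge3$ and $c<\mathsf{low}(r)$, no algorithm solves $\mathsf{Rate}(r,c)$, even on non-recursive sets of full TGDs.*

We reduce from the halting problem. The TGDs will derive atoms from the $k$-element subtuples of facts. If the machine halts, there is a database in which all $\binom rk$ subtuples of every fact nearly determine that fact, so that every fact yields many new atoms. If it does not halt, no database comes close to this. We begin with a statement about three columns.

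**Triple Systems.** A *triple system* consists of a finite set $\Lambda$ of labels, three functions $\kappa_1,\kappa_2,\kappa_3$ on $\Lambda$, and for each label a finite set of *requirements* $(I,\Lambda')$, where $\emptyset\ne I\subseteq[3]$ and $\Lambda'\subseteq\Lambda$.

A *triple* has the form $(\lambda;a_1,a_2,a_3)$ with $\lambda\in\Lambda$. Its *$i$-th key* is $(\kappa_i(\lambda),a_i)$. It is *valid* in a set $G$ of triples if, for each requirement $(I,\Lambda')$ of $\lambda$, some triple of $G$ with a label in $\Lambda'$ agrees with it on the entries in $I$. A set of triples is *keyed* if, for each $i$, its members have distinct $i$-th keys.

**Proposition 6.2.** *From a Turing machine $\mathcal M$ and a rational $\delta\in(0,1)$, one can compute a triple system such that:*

1. *If $\mathcal M$ halts, there is a finite non-empty keyed set $G$ all of whose triples are valid in $G$.*
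2. *Otherwise, for every finite $G$, every keyed set $W\subseteq G$ of triples that are valid in $G$ satisfies $|W|\le\delta|G|$.*

The proof, in Appendix B, is the only place where games are used. The entries of a triple stand for a basis vector and for one block of each player's measurement.

**From Three Columns to $r$ Columns.** Fix $r\ge3$ and $1\le k\le r/2$, and put $n=r-k\ge2$. Let $m>m_0=r+r\cdot2^{2^r}$ and $L\ge1$ be integers. Take the triple system for $\mathcal M$ and $\delta=1/(3\cdot8^rL^2)$.

We call the elements of $[m]$ *sorts*. Let $\Gamma$ be the set of all $\gamma=(U,v,w)$, where $U$ is a set of $k-1$ sorts and $v,w$ are distinct sorts outside $U$. The *$\gamma$-class* of a sort is $0$ on $U$, $1$ for $v$, $2$ for $w$, and $3$ for all other sorts. We run one copy of the triple system for each $\gamma$. A sort of $\gamma$-class $i>0$ is meant to hold the $i$-th entry of that copy.

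For each $r$-element set $T\subseteq[m]$ and each $\lambda\in\Lambda^\Gamma$, there is an input predicate $R_{T,\lambda}$ whose positions are indexed by $T$. A fact $f$ over it has *sorts* $T$ and *label* $\lambda$. It is *valid* in a database $X$ if the following hold:

- **(V1)** For every non-empty $I\subseteq T$ and every $r$-element set $T'$ with $I\subseteq T'\subseteq[m]$, some fact of $X$ with sorts $T'$ and label $\lambda$ agrees with $f$ on $I$.
- **(V2)** For every $\gamma=(U,v,w)$ with $U\cup\{v,w\}\subseteq T$ and every requirement $(I,\Lambda')$ of $\lambda_\gamma$, some fact of $X$ with sorts $T$ agrees with $f$ on the sorts whose $\gamma$-class is in $I\cup\{0\}$, and has a label that lies in $\Lambda'$ at $\gamma$ and equals $\lambda$ elsewhere.

Every $k$-element set $S$ of sorts contains a sort of non-zero $\gamma$-class. Let $i(\gamma,S)$ be the least such class, and let $\kappa_S(\lambda)=(\kappa_{i(\gamma,S)}(\lambda_\gamma))_{\gamma\in\Gamma}$. For $S\subseteq T$, the *$S$-key* of $f$ consists of $S$, $\kappa_S(\lambda)$, and the entries of $f$ on $S$.

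Given an input database $D$, let $D_0=D$, and let $D_{j+1}$ consist of the facts of $D_j$ that are valid in $D_j$. We define a set $\Pi$ of TGDs whose output is the set of keys of the facts of $D_L$. Each condition in (V1) and (V2) asks for a fact, over one of certain predicates, that agrees with $f$ on a non-empty set $I$ of sorts. For each such condition $q$ and each level $j<L$, we use a predicate $P_q^j$. With $R^0=R$, the TGDs are
$$\begin{aligned}
R^j(\bar x)&\to P^j_q(\bar x_I) &&\text{if $q$ allows the predicate $R$,}\\
R^j(\bar x),P^j_{q_1}(\bar x_{I_1}),\dots,P^j_{q_p}(\bar x_{I_p})&\to R^{j+1}(\bar x) &&\text{if $q_1,\dots,q_p$ are the conditions of $R$,}\\
R^L_{T,\lambda}(\bar x)&\to\mathit{Key}_{S,\kappa_S(\lambda)}(\bar x_S) &&\text{if $S\subseteq T$ and $|S|=k$.}
\end{aligned}$$
The set $\Pi$ is in $\mathsf G_r$, full and non-recursive. Let $\mathsf{yield}(\Pi)$ be the supremum, over non-empty input databases $D$, of the number of derived $\mathit{Key}$ facts divided by $|D|$ (zero if there is no such $D$).

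**Proposition 6.3.** *Let $\mu=1$ if $k=1$, and $\mu=n+1$ otherwise.*

1. *If $\mathcal M$ halts, then $\mathsf{yield}(\Pi)\ge\binom rk\dfrac{n!}{m^n}$.*
2. *Otherwise, $\mathsf{yield}(\Pi)\le\dfrac{\mu\cdot n!}{(m-m_0)^n}+\dfrac{3(2r)^r}{L}$.*

The proof is in Appendix C. For item (2), Proposition 6.2 rules out only one local configuration of keys. The large number of sorts, together with (V1), turns this local statement into a bound on the total number of keys.

It remains to pass from the yield to the expansion rate. A database may contain facts over derived predicates, and we must make these unprofitable.

**Lemma 6.4.** *From $\Pi$, one can compute a number $C$ and, for every $N\ge1$, a non-recursive set $\Sigma_N\in\mathsf G_r$ of full TGDs such that*
$$N\cdot\mathsf{yield}(\Pi)\le\rho(\Sigma_N)\le N\cdot\mathsf{yield}(\Pi)+C.$$

*Proof.* Consider the database of all input facts over a single constant. A derived predicate that stays empty on it stays empty on every input database. Delete the TGDs that mention such a predicate, which does not change the output. No head repeats a variable. So, by induction, every fact over a remaining derived predicate follows from the set of all input facts over its constants. Let $H\ge1$ bound the size of such a set.

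The set $\Sigma_N$ consists of $H$ copies of $\Pi$ that share only their input predicates. For each remaining key predicate $O$, with copies $O^1,\dots,O^H$, it also has the TGD
$$O^1(\bar x),\dots,O^H(\bar x)\to O_1(\bar x),\dots,O_N(\bar x),$$
where the $O_i$ are new. Input databases give the first inequality.

For the second, let $D$ be any database. Choose the copy of $\Pi$ with the fewest facts of $D$ over its derived predicates. Replace each of those facts by all input facts over its constants, and delete the other non-input facts. We obtain an input database of size at most $|D|$, on which the chosen copy derives everything it derives on $D$. So the last TGDs produce at most $N\cdot\mathsf{yield}(\Pi)\cdot|D|$ atoms. By Lemma 4.1, the other atoms of the chase number at most $C|D|$, for a computable $C$ independent of $N$. ∎

*Proof of Theorem 6.1.* We may assume that $c$ is rational. Choose $k\in\{1,\lfloor r/2\rfloor\}$ with $\binom rk/\mu>c$. Let $a$ and $b$ be the bounds in items (1) and (2) of Proposition 6.3. Choosing first $m$ and then $L$ large enough gives $a>cb$.

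Given $\mathcal M$, compute $\Pi$, $C$, and an $N$ with $Na>c(Nb+C)$. Let $q$ be a solution of $\mathsf{Rate}(r,c)$ for $\Sigma_N$. If $\mathcal M$ halts, then $q\ge Na/c>Nb+C$. Otherwise $q\le Nb+C$. An algorithm for $\mathsf{Rate}(r,c)$ would thus decide the halting problem. ∎

**Corollary 6.5.** *Given $\Sigma\in\mathsf G_3$ and a rational $q$, it is $\Pi^0_1$-complete to decide whether $|\mathsf{chase}(D,\Sigma)|\le q|D|$ for all terminating $D$. For $1<c<3$, no computable function of $\Sigma\in\mathsf G_3$ bounds the size of the smallest terminating database whose ratio is at least $\rho(\Sigma)/c$.*

*Proof.* A violation of the inequality is a finite witness, and the reduction above gives hardness. A computable size bound would solve $\mathsf{Rate}(3,c)$ by exhaustive search. ∎

## 7 Conclusions

A finite guarded chase has linear size, but from arity three on no algorithm finds the optimal constant. This holds already for rules that use only projections, semijoins and unions. We have determined the threshold of approximability up to arity four, and within a factor $\lceil r/2\rceil+1$ for every larger arity $r$.

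The main open question is whether $\theta_r=\mathsf{up}(r)$ for all $r$. The first open case is $r=5$. We have also not addressed running time, which is of interest for the binary schemas used by description logics.

## A Proof of Proposition 5.3

We need time stamps whose distribution reveals almost nothing about their rank. Such distributions were constructed in [9]. We include a short existence proof.

**Lemma A.1.** *For all $b\ge1$ and $\varepsilon>0$, there is a random increasing tuple $\xi$ of $b$ integers, with finite support and rational probabilities, such that any two of its subtuples of equal length have distributions at $\ell_1$-distance less than $\varepsilon$.*

*Proof.* Let $(A,A')$ range over the pairs of subsets of $[b]$ of equal size. Minimize the sum of the corresponding distances over all distributions on increasing tuples from $[J]$. By the minimax theorem, the minimum equals
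$$\max_\varphi\ \min_\xi\ \sum_{(A,A')}\big(\varphi_{A,A'}(\xi_A)-\varphi_{A,A'}(\xi_{A'})\big),$$
where the functions $\varphi_{A,A'}$ take values in $[-1,1]$. Round these values to a fine grid. For $J$ large, independently of $\varphi$, Ramsey's theorem gives a $b$-element set on whose increasing subtuples each rounded function is constant. So the minimum tends to $0$ as $J$ grows. Rational distributions are dense. ∎

Fix an optimal rational solution $(x,y)$, which we may assume has positive gain, and fix $\varepsilon>0$.

**Pairing the Ports.** Apply Lemma A.1 with $b$ bounding the size of every $C_t$. Let $Q$ be an integer that makes all counts below integral. Take $Qx_\tau$ stars of each type $\tau$. In each star, stamp the $i$-th fact of $C_t$ with $\xi_i$, using each value of $\xi$ in proportion to its probability.

Select $Qy_\pi$ ports of each shape $\pi$, taking the same fraction for every star type, port of that shape, and value of $\xi$. The stamps on the selected ports of shapes $\pi$ and $\bar\pi$ are distributed as mixtures of subtuples of the same length. So we can pair at least $(1-\varepsilon)Qy_\pi$ ports of shape $\pi$ with ports of shape $\bar\pi$ that have the same stamps. Shapes are ordered, and hence have no non-trivial automorphisms. It follows that $\pi\ne\bar\pi$, and that paired ports come with a unique identification.

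We obtain a finite multigraph whose nodes are stars and whose edges are paired ports. Define its cost as the total cost of its nodes minus that of its edges, and define its gain likewise. The gain is at least $Q\cdot\mathsf{opt}_L$. The cost is at most $Q(1+\varepsilon\sum_\pi y_\pi\mathsf{cost}(\pi))$. Passing to a cover multiplies both by the degree of the cover.

**Choosing the Constants.** A *layout* assigns to each node a concrete copy of its star, such that the identification along every edge is the identity. We build one by covers, in the spirit of the constructions for guarded logic in [13].

Name the constants of each star by elements of $[Lr]$. Orient each edge $e$, and extend its identification to a permutation $p_e$ of $[Lr]$. Take the cover with nodes $(v,g)$, for all permutations $g$ of $[Lr]$, where an edge $e$ from $v$ to $v'$ joins $(v,g)$ to $(v',gp_e^{-1})$. Renaming the constants at $(v,g)$ by $g$ gives a layout.

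In a layout, let $E(s)$ be the set of edges whose port contains $s$. Adjacent nodes have disjoint centres, so there are no loops. Let $t$ be the centre of a node $v$, and let $v'$ be a neighbour. Their shared port is the union of their centres and has $r$ constants. It is therefore the only cell of $v'$ that contains $t$. Hence:

> (A) The component of $v$ in $E(t)$ is a tree, consisting of the edges at $v$.

The *unfolding* of a layout with edge set $E$ has the nodes $(v,h)$ with $h\in\mathbb F_2^E$. An edge $e$ between $v$ and $v'$ joins $(v,h)$ to $(v',h+e)$. At $(v,h)$, a constant $a$ is renamed to $(a,K)$, where $K$ is the component of $(v,h)$ in the lift of $E(\{a\})$. The result is again a layout.

Suppose that a non-empty set $s$ of new constants occurs both at $(v,h)$ and at $(v',h')$, and let $\bar s$ be its set of first components. For each $a\in\bar s$, some walk over $E(\{a\})$ joins the two nodes. The vector $h+h'$ is the set of edges that this walk uses an odd number of times. Hence:

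> (B) The edge set $h+h'$ is contained in $E(\bar s)$. Its nodes of odd degree are $v$ and $v'$, or there are none if $v=v'$. In particular, it contains a path from $v$ to $v'$.

We unfold twice. After the first unfolding, $E(t)$ is a forest for every centre $t$, since by (B) it projects into the tree given by (A). After the second unfolding, we have two properties:

1. If a fact of one star has all its constants in another star, then it is a fact of that star too. Indeed, it is passed from port to port along the path in (B).
2. The centre of a node is contained only in the star of that node and in those of its neighbours. Indeed, the set $h+h'$ in (B) now lies in a forest, so it is exactly a path. By (A), this path has at most one edge.

In particular, distinct nodes have distinct centres.

**The Database.** Let $I$ be the union of the databases $C_t$ of the final layout. By property (1) and Lemma 4.2, $I$ is closed. Let $\mathcal T$ be the family of centres. Let $D$ consist of all the sets $D_t$, together with all facts of $I$ that are not rich. Since $D\subseteq I$, it is terminating.

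By property (2), a fact of $C_t$ that contains another centre $t'$ lies in the port shared with $t'$. So it belongs to $C_{t'}$, with the same stamp. We may thus define the stamp of a rich fact as its stamp in any star whose centre it contains.

Such a fact is either in $D$, or follows from its predecessors in that star. Each predecessor is in $D$, or is rich and has a smaller stamp. By induction on stamps, $I\subseteq\mathsf{chase}(D)$. Hence $\mathsf{chase}(D)$ contains every $\mathsf{chase}(C_t)$.

Consider an atom of $\mathsf{chase}(C_t)$ whose support contains $t$ and another centre. By Lemma 4.1 and property (2), its support is a shared port $s$, it contains exactly two centres, and the atom belongs to $\mathsf{chase}(C_t|_s)$. Therefore the number of rich facts of $D$ is the cost of the layout, and the number of rich atoms of $\mathsf{chase}(D)$ is at least its gain. Lemma 4.3 gives
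$$\rho(\Sigma)\ge\frac{\mathsf{opt}_L}{1+\varepsilon\sum_\pi y_\pi\mathsf{cost}(\pi)},$$
and we let $\varepsilon$ tend to $0$. ∎

## B Proof of Proposition 6.2

### Games

In a *game*, a referee draws a pair $e=(x,y)$ of questions uniformly from a finite multiset $E$. Alice answers $x$ with $\alpha$, Bob answers $y$ with $\beta$, and $(\alpha,\beta)$ is accepted or rejected depending on the questions. The *entangled value* $\mathrm{val}^*$ is the supremum of the acceptance probability over finite-dimensional quantum strategies.

Let $\Omega$ be a finite non-empty set. Let $A^x_\alpha$ and $B^y_\beta$ be real positive semidefinite $\Omega\times\Omega$ matrices such that $\sum_\alpha A^x_\alpha$ and $\sum_\beta B^y_\beta$ are at most the identity. Completing them to measurements and using a maximally entangled state gives
$$\mathrm{val}^*\ \ge\ \frac1{|E||\Omega|}\sum_{e=(x,y)\in E}\ \sum_{(\alpha,\beta)\text{ accepted}}\mathrm{tr}(A^x_\alpha B^y_\beta).\tag{$*$}$$

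A *projective measurement* is a family of orthogonal projections, indexed by the answers, that sum to the identity. When the players have the same questions, a *synchronous strategy* gives a projective measurement $P^x$ on $\mathbb C^\Omega$ for each question. It answers $(\alpha,\beta)$ with probability $\mathrm{tr}(P^x_\alpha P^y_\beta)/|\Omega|$. We use three known results.

- **Undecidability** [4, Theorems 1.1 and 2.31]. From $\mathcal M$, one can compute a game with answers in $\{0,1\}^a$ with the following properties. If $\mathcal M$ does not halt, every synchronous strategy wins with probability at most $1/2$. If $\mathcal M$ halts, some synchronous strategy wins with probability $1$ and has the form $P^x_\alpha=\prod_{i=1}^a(\mathrm{Id}+(-1)^{\alpha_i}U_{x,i})/2$. Here, for each $x$, the $U_{x,i}$ are commuting signed permutation matrices of order at most two.
- **Rounding** [16, Section 3]. There are universal constants $c_1,c_2>0$ with the following property. Let $\nu$ be a symmetric distribution on pairs of questions. Suppose that a quantum strategy gives different answers with probability at most $\eta$ when both players receive the same question, drawn from the marginal of $\nu$. Then its answer distribution is within $\ell_1$-distance $c_1\eta^{c_2}$, on average over $\nu$, of that of a mixture of synchronous strategies.
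- **Repetition** [17, Theorem 1]. There is a universal constant $c_3$ such that, if a game with $a$-bit answers has $\mathrm{val}^*\le1-\varepsilon$, then its $\ell$-fold parallel repetition, for $\ell\ge2$, has $\mathrm{val}^*\le c_3\,a\log\ell/(\varepsilon^{17}\ell^{1/4})$.

A projective measurement on $\mathbb R^\Omega$ is *$K$-local* if its entries lie in $\frac1K\mathbb Z$, and its matrices are block-diagonal for a common partition of $\Omega$ into blocks of size at most $K$.

**Lemma B.1.** *From $\mathcal M$ and a rational $\eta>0$, one can compute a game and an integer $K$ with the following properties. If $\mathcal M$ does not halt, then $\mathrm{val}^*\le\eta$. If $\mathcal M$ halts, there are $K$-local measurements $P^x$ and $Q^y$ on some $\mathbb R^\Omega$ with $P^x_\alpha Q^y_\beta=0$ whenever $(x,y)\in E$ and $(\alpha,\beta)$ is rejected.*

*Proof.* Take the game of [4], and let $\nu$ be the symmetrization of its question distribution. Modify the game so that, with probability $1/2$, both players receive the same question, drawn from the marginal of $\nu$. On equal questions, reject unequal answers. On an equal pair that could not be asked before, accept all equal answers.

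Suppose that $\mathcal M$ does not halt, and that a quantum strategy wins the modified game with probability $1-\varepsilon$. It wins the original game with probability at least $1-2\varepsilon$, and its answers to equal questions differ with probability at most $2\varepsilon$. The original distribution is at most $2\nu$. So rounding gives $1-2\varepsilon-2c_1(2\varepsilon)^{c_2}\le1/2$, and $\varepsilon$ is bounded below by a universal constant. A computable number $\ell$ of repetitions then brings the value below $\eta$.

If $\mathcal M$ halts, the strategy of [4] also wins the modified game. The permutations underlying $U_{x,1},\dots,U_{x,a}$ commute and have order at most two, so their joint orbits have size at most $2^a$. Hence $P^x$ is $2^a$-local, and its $\ell$-th tensor powers are $2^{a\ell}$-local. These win the repeated game with probability $1$. Finally, for orthogonal projections, $\mathrm{tr}(PQ)=0$ implies $PQ=0$. ∎

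### The Triple System

Apply Lemma B.1 with $\eta=\delta^6/2048$. We regard Alice's and Bob's questions as disjoint, and different copies of a pair in $E$ as distinct. Let $E_x$ consist of the pairs that contain the question $x$.

A *tile* is a real projective measurement of dimension at most $K$ with entries in $\frac1K\mathbb Z$. There are finitely many tiles, and we can list them. An *A-type* $\tau$ consists of a question $x$ of Alice, a tile $P$, and an equivalence relation $\sim_e$ on $[K]^2$ for each $e\in E_x$. A *B-type* $\tau'$ consists of a question $y$ of Bob and a tile $Q$.

A label is a tuple $(e,\tau,i,\tau',j)$, where $e=(x,y)$ consists of the questions of $\tau$ and $\tau'$, subject to the following condition. The $\sim_e$-class $\vartheta$ of $(i,j)$ lies in $[\dim P]\times[\dim Q]$ and, read as a $0/1$ matrix, satisfies
$$P_\alpha\,\vartheta\,Q_\beta=0\quad\text{for all $(\alpha,\beta)$ rejected on $e$.}$$
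The functions $\kappa_1,\kappa_2,\kappa_3$ send this label to $e$, $(e,\tau,i)$ and $(e,\tau',j)$. A triple with this label and entries $p,a,b$ requires:

- **(R1)** for each $e'\in E$, a triple with pair $e'$ and first entry $p$;
- **(R2)** for each $e'\in E_x$, a triple with a label $(e',\tau,i,\cdot,\cdot)$ and first two entries $p,a$;
- **(R3)** for each $e'\in E_y$, a triple with a label $(e',\cdot,\cdot,\tau',j)$, first entry $p$ and third entry $b$;
- **(R4)** for each $(i',j')\in\vartheta$, a triple with label $(e,\tau,i',\tau',j')$ and last two entries $a,b$.

### If the Machine Halts

Take the measurements of Lemma B.1, and number the points of each block. Let $e=(x,y)$, let $a$ be a block of $P^x$, and let $b$ be a block of $Q^y$. Define $\vartheta_{ab}$ as the set of pairs $(i,j)$ such that the $i$-th point of $a$ is the $j$-th point of $b$. The $(a,b)$-block of $P^x_\alpha Q^y_\beta$ is $P_\alpha\vartheta_{ab}Q_\beta$, where $P,Q$ are the tiles on $a,b$. It vanishes for rejected answers.

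Give $b$ the type $(y,Q)$. Give $a$ the type with question $x$ and tile $P$ in which the classes of $\sim_e$ are the non-empty sets $\vartheta_{ab}$, which are disjoint, and singletons for all other pairs.

For each $p\in\Omega$ and $e\in E$, put into $G$ the triple with entries $p,a,b$, where $a$ and $b$ are the blocks that contain $p$. Its label records $e$, the two types, and the positions of $p$ in the two blocks. All requirements are met. Each of the three keys determines $e$ and $p$, so $G$ is keyed.

### If the Machine Does Not Halt

Suppose that $W\subseteq G$ is a keyed set of valid triples with $|W|>\delta|G|$. We construct a strategy that wins with probability at least $\delta^6/1024$, which contradicts Lemma B.1.

Let $\Omega$ be the set of first entries of $W$. By (R1),
$$|E||\Omega|\le|G|.$$
An *$x$-slot* is a tuple $(a,\tau,i)$, where $a$ and $\tau$ occur as the second entry and the A-type of a triple of $G$, the question of $\tau$ is $x$, and $i$ is at most the dimension of its tile. The direct sum of these tiles, one for each $(a,\tau)$, is a projective measurement $P^x$ on the space spanned by the $x$-slots. Define $y$-slots and $Q^y$ in the same way. Each triple of $G$ has one slot for Alice and one for Bob.

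**Matching Slots to Points.** Let $w_x(s,p)$ be the number of triples of $W$ with $x$-slot $s$ and first entry $p$, divided by $|E_x|$. Since $W$ is keyed, the triples with a fixed slot $s$ have distinct pairs $e$, and so do those with a fixed first entry $p$. Hence all row and column sums of $w_x$ are at most one. By the Birkhoff–von Neumann theorem, $w_x$ is the expectation of a random partial permutation matrix $J_x$. Define $w_y$ and $J_y$ likewise, and choose all these matrices independently.

By (R2), each non-zero entry of $w_x$ accounts for $|E_x|$ triples of $G$, and different entries account for different triples. So at most $\delta|G|/4$ triples of $W$ have $w_x(s,p)<\delta/4$. By (R3), the same holds for Bob.

Call a triple of $W$ with first entry $p$ and slots $s,s'$ *captured* if $J_x(s,p)=J_y(s',p)=1$. At least $\delta|G|/2$ triples are each captured with probability at least $\delta^2/16$. Fix the matrices so that at least $\delta^3|G|/32$ triples are captured.

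**The Strategy.** Let $A^x_\alpha=J_x^\top P^x_\alpha J_x$ and $B^y_\beta=J_y^\top Q^y_\beta J_y$. For $e=(x,y)$, put $N_e=J_xJ_y^\top$. With the Frobenius norm,
$$\mathrm{tr}(A^x_\alpha B^y_\beta)=\|P^x_\alpha N_eQ^y_\beta\|^2.$$
The maps $Z\mapsto P^x_\alpha ZQ^y_\beta$ are mutually orthogonal projections that sum to the identity. Let $\mathcal A_e$ be the sum of those with $(\alpha,\beta)$ accepted. By $(*)$,
$$\mathrm{val}^*\ge\frac1{|G|}\sum_e\|\mathcal A_eN_e\|^2 .$$

For each triple of $W$ with label $(e,\tau,i,\tau',j)$ and last entries $a,b$, place its class $\vartheta$ in the block with rows $(a,\tau,\cdot)$ and columns $(b,\tau',\cdot)$. Two classes placed in the same block for the same $e$ are equal or disjoint. Let $\Theta_e$ be the $0/1$ matrix of their union. It has three properties:

- $\mathcal A_e\Theta_e=\Theta_e$, by the condition on labels.
- $\sum_e\|\Theta_e\|^2\le|G|$, since by (R4) each entry $1$ accounts for its own triple of $G$.
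- $\sum_e\langle N_e,\Theta_e\rangle\ge\delta^3|G|/32$. Indeed, each captured triple gives a common entry $1$ of $N_e$ and $\Theta_e$, and these entries are distinct because $W$ is keyed.

Since $\langle N_e,\Theta_e\rangle=\langle\mathcal A_eN_e,\Theta_e\rangle$, the Cauchy–Schwarz inequality gives $\sum_e\|\mathcal A_eN_e\|^2\ge\delta^6|G|/1024$. Hence $\mathrm{val}^*\ge\delta^6/1024$. ∎

## C Proof of Proposition 6.3

### If the Machine Halts

Let $G$ be as in Proposition 6.2(1). For $g\in G^\Gamma$ and a sort $v$, let $a_v(g)$ be the tuple that lists, for each $\gamma$ under which $v$ has a class $i>0$, the $i$-th entry of $g_\gamma$. For each $g$ and each $r$-element set $T$ of sorts, put into $D$ the fact with sorts $T$, entries $a_v(g)$ for $v\in T$, and label formed by the labels of the $g_\gamma$.

Condition (V1) is witnessed by the same $g$. Condition (V2) is witnessed by replacing $g_\gamma$ with a triple that meets the requirement. Hence $D_L=D$.

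For every $\gamma$, an $S$-key contains a key of $g_\gamma$, and therefore determines $g$. So there are $\binom mk|G|^{|\Gamma|}$ keys and at most $\binom mr|G|^{|\Gamma|}$ facts. Finally,
$$\binom mk\Big/\binom mr\ \ge\ \binom rk\frac{n!}{m^n}.$$

### If the Machine Does Not Halt

Let $D$ be an input database. There is a $j<L$ with $|D_j\setminus D_{j+1}|\le|D|/L$. Put $X=D_j$. Every derived key is a key of a fact of $X$, and at most $|D|/L$ facts of $X$ are not valid in $X$.

A *face* is the restriction of a fact of $X$ to a non-empty set of its sorts. It keeps the label of that fact, and we view it as a set of (sort, constant) pairs. A face of size $k$ determines a key.

Call a key *rare* if it belongs to between $1$ and $L$ facts of $X$. Call a face of size $k$ *rare* if its key is. At most $2^r|D|/L$ keys of $X$ are not rare, and there are at least as many rare faces as rare keys.

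A fact is *crowded* if it contains rare faces $u\cup\{z\}$ and $u\cup\{z'\}$, with $|u|=k-1$ and $z\ne z'$, and also a rare face that contains neither $z$ nor $z'$.

**Claim C.1.** *At most $|D|/L$ facts of $X$ are both valid and crowded.*

*Proof.* Fix the sorts $T$ of the fact and the sorts $S_1=U\cup\{v\}$, $S_2=U\cup\{w\}$ and $S_3$ of the three faces. Let $\gamma=(U,v,w)$. Each $S_i$ contains a sort of $\gamma$-class $i$, and otherwise only sorts of class $0$ or $i$. Fix also all components of the label other than $\gamma$. Let $X'$ be the set of facts of $X$ with these sorts and components.

Map a fact $f\in X'$ with label $\lambda$ to the triple $(\lambda_\gamma;f|_{S_1},f|_{S_2},f|_{S_3})$, where $f|_S$ is its tuple of entries on $S$. Let $G$ be the image of $X'$. By (V2), valid facts map to triples that are valid in $G$. Two facts of $X'$ have the same $S_i$-key iff their images have the same $i$-th key.

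Consider the valid facts of $X'$ whose three keys are rare. Each shares one of these keys with at most $3L$ facts, itself included. A greedy choice thus gives a $1/(3L)$ fraction of them whose images are distinct and form a keyed set. By Proposition 6.2(2), there are at most $3L\delta|X'|$ such facts.

Summing over all choices, with at most $8^r$ choices of $(S_1,S_2,S_3)$ for each $T$, gives $3\cdot8^rL\delta|X|\le|D|/L$. ∎

Call a face *spoiled* if it is contained in a fact of $X$ that is crowded or not valid. There are at most $2^{r+1}|D|/L$ spoiled faces.

**A Flow from Rare Faces to Facts.** Give mass $1$ to every rare face, and mass $0$ to the other faces of size $k$. We pass mass upwards in steps $i=1,\dots,n$. In step $i$, let $d=n-i+1$.

Consider an unspoiled face $F$ of size $k+i-1=r-d$ and mass $\omega>0$. It contains a rare face. By (V1), for each sort $v$ not in $F$, there is a face $F\cup\{z\}$ with $z$ of sort $v$. Call this extension *plain* if $z$ lies in no rare face contained in $F\cup\{z\}$. Otherwise, choose $u(z)\subseteq F$ such that $u(z)\cup\{z\}$ is rare. For each $v$, do the following:

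1. If some extension of sort $v$ is plain, send mass $\omega$ to one such extension.
2. Otherwise, if the extensions of sort $v$ give at least $d$ distinct sets $u(z)$, send mass $\omega/d$ to each of $d$ distinct extensions.
3. Otherwise, send nothing, and call $v$ *stuck*.

Spoiled faces send nothing. The mass of a face is the sum of what it receives.

**Claim C.2.** *Each such face $F$ sends a total mass of at least $(m-m_0)\,\omega$.*

*Proof.* Each stuck sort determines a collection of fewer than $d$ sets $u(z)$. Suppose that $d$ stuck sorts determine the same collection. By (V1), $F$ extends to a fact of $X$ using these $d$ sorts. Two of the new elements $z,z'$ then have $u(z)=u(z')$. Together with a rare face inside $F$, they make the fact crowded, although $F$ is unspoiled.

There are at most $2^{2^r}$ collections, and hence at most $r\cdot2^{2^r}$ stuck sorts. Fewer than $r$ sorts occur in $F$. ∎

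**Claim C.3.** *Every fact of $X$ receives mass at most $\mu\cdot n!$.*

*Proof.* Let $\omega_i$ be the largest mass of a face of size $k+i$, so $\omega_0\le1$. Let $F'$ be a face of size $k+i$. It receives mass only from those faces $F'\setminus\{z\}$ that contain a rare face.

If $F'$ contains exactly one rare face, there are $i$ such choices of $z$. So $F'$ receives at most $i\,\omega_{i-1}$.

If $F'$ contains two or more rare faces, at most $i-1$ of its elements lie in none of them. Each such element contributes at most $\omega_{i-1}$, and every other element contributes at most $\omega_{i-1}/d$. Since $k+1\le n+1=i+d$, the total is at most
$$\Big(i-1+\frac{k+1}d\Big)\omega_{i-1}\ \le\ i\Big(1+\frac1d\Big)\omega_{i-1}.$$
As $\prod_{d=1}^n(1+1/d)=n+1$, we obtain $\omega_n\le(n+1)\,n!$.

If $k=1$, every $u(z)$ is empty, so rule (2) never applies while $d\ge2$. A face of size less than $r$ with positive mass therefore contains exactly one rare face, and $\omega_{n-1}\le(n-1)!$. A fact contains at most $\max\{n,2\}=n$ faces of size $r-1$ with exactly one rare face. Hence $\omega_n\le n!$. ∎

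**Counting.** Let $N_0$ be the number of rare faces. Every face has mass at most $r^r$, since it receives mass from at most $r$ faces in each of at most $r$ steps. By Claim C.2, the total mass that reaches the facts is at least
$$(m-m_0)^n\Big(N_0-r^r\cdot\frac{2^{r+1}|D|}L\Big).$$
By Claim C.3, it is at most $\mu\cdot n!\cdot|D|$. Adding the keys that are not rare, the number of derived keys is at most
$$N_0+\frac{2^r|D|}L\ \le\ \Big(\frac{\mu\cdot n!}{(m-m_0)^n}+\frac{3(2r)^r}L\Big)|D|.\qquad∎$$
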